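# How Long Can Data-Driven Moving Horizon Estimation Outlast Its Ground Truth? Sharp Bounds for Affine Autonomous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data-driven Moving Horizon Estimation (Dd-MHE) for eddy current de-tumbling records $T$ steps of ground-truth states and then continues from outputs alone. We determine, up to constants, the smallest worst-case error that any estimator can achieve $t$ steps later. The plant is an unknown, uniformly observable affine system with bounded state, and disturbances of size $\varepsilon$ act both during and after the recording. For power-bounded dynamics, $t\ge T$ and no excitation guarantee, the error has order $\min\{1,\varepsilon T(t/T)^p\}$, where $p$ bounds the rank of the output matrix. The general formula also covers prescribed excitation levels and unstable dynamics. A convex Dd-MHE attains it without a rank condition. If instead $N\ge n$ states of an $n$-dimensional plant may be requested at chosen times, the error is $O(\varepsilon^{1-n/N})$ for all time, which is optimal when $p=n$. Finally, we construct pairs of nonlinear de-tumbling models that produce identical torques at different angular velocities.

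**Note to Practitioners**—A torque-based estimator calibrated on one maneuver can lose its accuracy later, even if the calibration data pass the rank test. The optimal cost of the estimator below measures this loss, up to a constant factor. It can therefore be used to decide when to take another optical measurement. The guarantees are worst-case and apply while one affine model describes the motion within the stated error.

## I. Introduction

A chaser that brakes a noncooperative target by eddy currents can measure the reaction torque, but may lose optical measurements of the angular velocity at close range. Liu *et al.* [1] proposed to bridge this loss with one historical state/output trajectory. They linearize the dynamics, extend Willems' fundamental lemma [2] to affine autonomous systems, and state an error bound that stays proportional to the disturbance for all time. Their analysis takes the historical data to be free of disturbances, although linearization errors also act during the recording. They leave the reduction of the ground-truth requirement open.

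Several works allow imperfect historical data. Wolff *et al.* [3] proved practical robust stability of Dd-MHE under persistently exciting inputs. Duan *et al.* [4] obtained a sample complexity bound under Gaussian noise and excitation. Huang *et al.* [5] bounded the error of a kernel-based scheme in terms of data coverage. Milanese *et al.* [6] designed filters from data whose worst-case error is within a factor two of the optimum.

On the negative side, Ye *et al.* [7] showed that state estimation from outputs alone incurs linear regret. Ulusarslan *et al.* [8] showed that a noise-free experiment identifies linear dynamics only on the subspace it reaches. To our knowledge, no earlier result gives the optimal error as a function of the time since the ground truth ended. This question is central for an autonomous plant, whose calibration data cannot be enriched by an input.

The contributions are the following.

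1. We find the minimax error for uniformly observable affine systems with bounded states and disturbances (Theorem 2). The upper and lower bounds match simultaneously in the record length, elapsed time, disturbance level, excitation level and growth rate.
2. We give a Dd-MHE that attains this error. On every data record, its optimal cost is comparable to the unavoidable uncertainty, after a factor-two enlargement of the model class (Theorem 1).
3. We bound the error achievable with $N$ adaptively timed ground-truth states, sharply when the output rank is unrestricted (Theorem 3).

Section II states the problem. Section III presents the estimator and the bounds. Section IV treats the nonlinear de-tumbling model. The appendices prove two technical lemmas.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $e_k$ is the $k$th unit vector, and $x_{[i,j]}$ stacks $x(i),\dots,x(j)$. The slope of an affine function $\ell(\xi)=a^\top\xi+b$ is $\|a\|$. The forward shift on sequences is $Z$. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimensions and the parameter $\kappa$ below. Estimators are deterministic.

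## II. Problem Setup and Preliminaries

### A. Linearized model and minimax error

As in [1], consider

$$x(j+1)=Ax(j)+d_x+w(j),\qquad y(j)=Cx(j)+d_y+v(j), \tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^q$, and $A,C,d_x,d_y$ are unknown. The signals $w,v$ include the linearization errors. Fix a rank bound $1\le p\le\min\{n,q\}$ and a growth rate $g\in[0,1]$. Let $\Gamma$ stack $C,CA,\dots,CA^{n-1}$.

**Definition 1.** Let $\kappa\ge1$. A trajectory $(x,y)$ on a time interval is *$(\kappa,\varepsilon)$-admissible* if it satisfies (1) with $\|x(j)\|\le\kappa$ and $\|w(j)\|,\|v(j)\|\le\varepsilon$, for a model such that

$$\|A^k\|\le\kappa e^{gk}\ \ (k\ge0),\quad \|C\|\le\kappa,\quad \operatorname{rank}C\le p,\quad \sigma_{\min}(\Gamma)\ge1/\kappa. \tag{2}$$

Throughout, $0<\varepsilon\le1$ and $T\ge4n$. At time $t\ge1$, the data are the exact states $x_{[-T,0]}$ and the outputs $y_{[-T,t-1]}$. We measure excitation by the *width*

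$$\min_{\|a\|=1,\ b\in\mathbb R}\ \max_{-T\le j\le-n}|a^\top x(j)+b|.$$

The rank condition of [1] with horizon $n$ holds exactly when the width is positive.

**Definition 2.** For $\sigma\in[0,1]$, let

$$R(t)=\inf_{\hat x}\ \sup\ \|\hat x(t)-x(t)\|.$$

The infimum is over all functions of the data. The supremum is over all $(\kappa,\varepsilon)$-admissible trajectories on $[-T,t]$ of width at least $\sigma$.

Write $Y(j)=y_{[j-n,j-1]}$ and $X(j)=x_{[j-n,j]}$. Iterating (1) and using the pseudoinverse of $\Gamma$ gives

$$Y(j)=\Gamma x(j-n)+o_Y+O(\varepsilon),\qquad X(j)=KY(j)+o_X+O(\varepsilon), \tag{3}$$

with constant vectors $o_X,o_Y$ and $\|\Gamma\|,\|K\|\lesssim1$.

Let $\chi(z)=(z-1)\det(zI-A)$. By the Cayley–Hamilton theorem, $\chi(Z)$ annihilates every affine function of an undisturbed state trajectory.

### B. Indistinguishable trajectories

Our lower bounds use a change of coordinates that barely moves the recorded states.

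**Lemma 1.** Let $(x,y)$ be $(\kappa,\varepsilon)$-admissible and let $\mathcal J$ be a set of times. Let $\ell(\xi)=a^\top\xi+b$ satisfy $\|a\|\le1$ and $|\ell(x(j))|\le\varepsilon$ on $\mathcal J$. If $\mathcal J$ is empty, assume also $|b|\le2\kappa$. Put

$$x'(j)=x(j)\ \ (j\in\mathcal J),\qquad x'(j)=x(j)+\frac{\ell(x(j))}{8\kappa}e_1\ \ (j\notin\mathcal J).$$

Then $(x',y)$ is $(2\kappa,2\varepsilon)$-admissible.

*Proof.* Let $S=I+e_1a^\top/(8\kappa)$, so that $\|S\|\le9/8$ and $\|S^{-1}\|\le8/7$. The sequence $\tilde x=Sx+be_1/(8\kappa)$ and the output $y$ satisfy (1) with matrices $SAS^{-1},CS^{-1}$, new offsets, and disturbances $Sw,v$. These matrices satisfy (2) with $2\kappa$, and $\|SAS^{-1}\|\le4\kappa$.

Replacing $\tilde x$ by $x'$ moves each state by at most $\varepsilon/(8\kappa)$. This adds at most $5\varepsilon/8$ to the process disturbance and $\varepsilon/7$ to the output noise. Finally, $|b|\le2\kappa$ in all cases, so $\|x'\|\le\kappa+3/8$. $\Box$

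Any estimator that receives the same data from two trajectories errs, on one of them, by at least half the distance between their states.

## III. Data-Driven MHE and Its Optimal Robustness

### A. Data-driven MHE algorithm

Let $\mathcal K$ be a finite nonempty set of times with ground truth. We use the Hankel columns $Y(j),X(j)$ and the affine constraint of [1], with an $\ell_1$ penalty as in data-enabled predictive control [9]:

$$V(t)=\min_{\sum_j\alpha_j=1}\ \Big\|Y(t)-\sum_{j\in\mathcal K}\alpha_jY(j)\Big\|+\varepsilon\sum_{j\in\mathcal K}|\alpha_j|. \tag{4}$$

> **Algorithm 1: Dd-MHE for system (1)**
>
> **Data collection:** Store $X(j),Y(j)$ for $j\in\mathcal K=\{-T+n,\dots,0\}$.
>
> **State estimation:** At each $t\ge1$, solve (4) and set $\hat X(t)=\sum_j\alpha_jX(j)$. Return its last block $\hat x(t)$ and the cost $V(t)$.

The algorithm needs only $n$ and $\varepsilon$. The next lemma applies the standard duality of optimal recovery [10].

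**Lemma 2.** For every admissible trajectory, $\|\hat X(t)-X(t)\|\lesssim V(t)$. Moreover, there is an affine function $\ell$ of slope at most one such that

$$|\ell(x(j-n))|\le\varepsilon\ \ (j\in\mathcal K),\qquad V(t)\lesssim|\ell(x(t-n))|. \tag{5}$$

*Proof.* By (3) and $\sum\alpha_j=1$,

$$X(t)-\hat X(t)=K\Big(Y(t)-\sum\alpha_jY(j)\Big)+O\Big(\varepsilon+\varepsilon\sum|\alpha_j|\Big).$$

Since $\sum|\alpha_j|\ge1$, the first claim follows. Convex duality gives

$$V(t)=\max\{u^\top Y(t)+b:\ \|u\|\le1,\ |u^\top Y(j)+b|\le\varepsilon\ \text{for }j\in\mathcal K\}.$$

For a maximizer, put $\ell_0(\xi)=u^\top(\Gamma\xi+o_Y)+b$. By (3), dividing $\ell_0$ by a large constant gives a function $\ell$ of slope at most one that satisfies the first part of (5) and $V(t)\lesssim\varepsilon+|\ell(x(t-n))|$. If $|\ell(x(t-n))|<\varepsilon$, replace $\ell$ by the constant $\varepsilon$. $\Box$

**Theorem 1** (Optimality on each record). For every $(\kappa,\varepsilon)$-admissible trajectory and every $t\ge1$, there is a $(2\kappa,2\varepsilon)$-admissible trajectory $(x',y)$ with the same data such that Algorithm 1 satisfies

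$$\|\hat X(t)-X(t)\|\lesssim V(t)\lesssim\|X'(t)-X(t)\|.$$

*Proof.* Lemma 2 gives the first inequality and a function $\ell$ with $|\ell(x(j))|\le\varepsilon$ on $[-T,-n]$. Over any $n+2$ consecutive times, $x$ is within $O(\varepsilon)$ of an undisturbed trajectory. Hence $\chi(Z)\ell(x(\cdot))=O(\varepsilon)$. Since $\chi$ is monic with bounded coefficients, $n$ steps of this recursion give $|\ell(x(j))|\le c\varepsilon$ on $[-T,0]$, for a constant $c\ge1$.

If $t>n$, apply Lemma 1 to $\ell/c$ with $\mathcal J=[-T,0]$. This moves $x(t-n)$ by $\gtrsim V(t)$. If $t\le n$, then (5) gives $V(t)\lesssim\varepsilon$, and Lemma 1 with the constant function $\varepsilon$ moves $x(t)$ by $\varepsilon/(8\kappa)$. $\Box$

### B. Minimax error

With the convention $1/0=\infty$, define

$$m=\min\{t,T,1/g\},\qquad E(t)=\int_0^te^{gu}\,du,\qquad G=\Big(\frac tm\Big)^{p-1}\frac{E(t)}m .$$

Note that $m\ge1$ and $G\ge1$.

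**Theorem 2** (Minimax law). There is $\kappa_0(n)$ such that, for $\kappa\ge\kappa_0(n)$ and all $T\ge4n$, $t\ge1$, $\varepsilon\in(0,1]$ and $\sigma,g\in[0,1]$,

$$\boxed{\,R(t)\asymp\min\Big\{1,\frac\varepsilon\sigma\Big\}\cdot\min\big\{1,\ (\sigma+\varepsilon m)\,G\big\}.\,} \tag{6}$$

Algorithm 1 satisfies the upper bound for every $\kappa\ge1$.

The first factor is the relative calibration error that can remain in the least explored direction. The second is the distance that the state can travel in that direction by time $t$.

The proof uses two lemmas, established in Appendices A and B. For the $n+1$ roots of $\chi$, Turán's extrapolation inequality [11] gives a polynomial factor of degree $n$. The first lemma lowers the degree to $p$ under (2), with no assumption on eigenvalue gaps.

**Lemma 3.** Let (2) hold, and let $H,U$ be integers with $2n+1\le H\le4n/g$ and $U\ge H$. If $\chi(Z)s=0$, then

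$$|s(U)|\lesssim\Big(\frac UH\Big)^{p-1}\frac{E(U)}H\ \max_{0\le i\le H}|s(i)|.$$

**Lemma 4.** There is $c=c(n)\ge1$ with the following property. For all $T,t,g$ as above and $\sigma,\eta\in(0,1]$, some $(c,c\eta)$-admissible trajectory on $[-T,t]$ has width at least $\sigma/c$, and its $p$th coordinate satisfies

$$|x_p(j)|\le c\sigma\ \ (j\le0),\qquad x_p(t)\ge c^{-1}\min\{1,(\sigma+\eta m)G\}.$$

*Proof of Theorem 2.* Put $\theta=\min\{1,\varepsilon/\sigma\}$, so that $\theta\ge\varepsilon$.

**Part I (upper bound).** By Lemma 2, it suffices to bound $|\ell(x(t-n))|$ for $\ell$ as in (5). The width condition shows that $\ell$ has slope at most $\theta$. Therefore

$$|\ell(x(t-n))|\le\varepsilon+2\kappa\theta\lesssim\theta. \tag{7}$$

Next, let $H=\max\{2n+1,\lfloor m/2\rfloor\}$. Then $H\asymp m$, $H\le T-n$ and $H\le4n/g$. Let $x^\circ$ be the undisturbed trajectory that agrees with $x$ at $j_0=-n-H$. By (2),

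$$\|x(j_0+i)-x^\circ(j_0+i)\|\le\kappa\varepsilon E(i).$$

Thus $s(i)=\ell(x^\circ(j_0+i))$ is $O(\varepsilon+\theta\varepsilon m)$ for $0\le i\le H$.

Apply Lemma 3 with $U=t+H$. Since $U\lesssim t$ and $E(U)=E(H)+e^{gH}E(t)\lesssim E(t)$, we obtain

$$|\ell(x(t-n))|\lesssim(\varepsilon+\theta\varepsilon m)G+\theta\varepsilon E(t)\lesssim\theta(\sigma+\varepsilon m)G.$$

The last step uses $E(t)\le mG$ and $\varepsilon=\theta\max\{\sigma,\varepsilon\}$. Together with (7), this proves the upper bound.

**Part II (lower bound).** We may assume $\sigma\ge\varepsilon$, since raising $\sigma$ to $\varepsilon$ shrinks the class and does not decrease the right side of (6).

Take the trajectory of Lemma 4 with $\eta=\varepsilon/(2c^2)$, and multiply $x$ and $y$ by $c$. The result is $(c^2,\varepsilon/2)$-admissible and has width at least $\sigma$. The function $\ell(\xi)=\varepsilon\xi_p/(2c^2\sigma)$ has slope at most one and is bounded by $\varepsilon/2$ on the history.

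Lemma 1 with $\mathcal J=[-T,0]$ gives a $(2c^2,\varepsilon)$-admissible trajectory with the same data, and hence the same width. At time $t$, the two states differ by $\gtrsim\theta\min\{1,(\sigma+\varepsilon m)G\}$. Take $\kappa_0=2c^2$. $\Box$

**Remark 1.** For $g=0$, $\sigma\le\varepsilon$ and $t\ge T$, (6) becomes

$$R(t)\asymp\min\{1,\varepsilon T(t/T)^p\}.$$

If $\varepsilon T\le1$, the error reaches order one at $t\asymp T(\varepsilon T)^{-1/p}$, whereas a known model gives $O(\varepsilon)$ by (3). The worst cases satisfy the rank condition. Hence no estimator can extend the stability bound of [1] to disturbed histories with gains depending only on the dimensions and $\kappa$. For $g>0$ and a given width, recording more than about $1/g$ steps does not improve the order of the error.

**Remark 2.** The exponent $p$ counts how many nearly equal dominant modes are compatible with (2). It does not mean that adding sensors to a fixed plant is harmful. The dipole torque in [1] depends linearly on $\omega\times B$, so there $n=3$ and $p\le2$. The constants depend on $\kappa$, which can be large under fast sampling when $p<n$.

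### C. Reacquiring the ground truth

Suppose now that there is no historical state record and that outputs start at time $-n$. At each $t\ge0$, after reading $y(t-1)$, the estimator may request the exact state $x(t)$. It may do so at most $N$ times. Let $R_N$ be the minimax error, with the supremum taken over all $t\ge0$ and all $(\kappa,\varepsilon)$-admissible trajectories on $[-n,t]$.

**Theorem 3.** For $N\ge n$, we have $R_N\lesssim\varepsilon^{1-n/N}$. If $p=n$ and $\kappa\ge4$, then $R_N\asymp\varepsilon^{1-n/N}$. The constants do not depend on $N$.

The upper bound uses a volume argument of the kind familiar from the eluder dimension [12] and online prediction [13]. The lower bound shows that its exponent is exact for every $N\ge n$.

*Proof.* Put $\rho=\varepsilon^{-n/N}\in[1,1/\varepsilon]$.

**Part I (upper bound).** Request $x(0)$, and let $\mathcal K$ be the set of request times so far. At each later time, solve (4). Request $x(t)$ if $V(t)>c_1\rho\varepsilon$, for a large constant $c_1$. Otherwise return $\sum\alpha_jx(j)$, whose error is $O(\rho\varepsilon)$ by Lemma 2.

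To count the requests, put $z(j)=x(j-n)-x(-n)$. Let $D$ be the largest absolute determinant of $n$ vectors chosen from $\varepsilon e_1,\dots,\varepsilon e_n$ and $z(j)$, $j\in\mathcal K$. Then $\varepsilon^n\le D\le(2\kappa)^n$.

When a request is triggered, the linear part of $\ell$ in (5) has modulus at most $2\varepsilon$ on all these vectors, and $\gtrsim c_1\rho\varepsilon$ on $z(t)$. If $c_1$ is large enough, the expansion of $z(t)$ in a maximizing basis therefore has a coefficient of modulus at least $4\kappa\rho$. Exchanging that basis vector for $z(t)$ multiplies the determinant by at least this factor.

Thus $N$ triggered requests would give $D\ge(4\kappa)^N>(2\kappa)^n$. So at most $N-1$ requests follow the first.

**Part II (lower bound).** We construct points $z_0=0,z_1,\dots,z_N$ of norm at most $2$, and linear functions $\ell_1,\dots,\ell_N$ of slope at most $\sqrt n$, such that

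$$|\ell_i(z_l)|\le\varepsilon\ \ (l<i),\qquad\ell_i(z_i)=\rho\varepsilon. \tag{8}$$

After step $i$, we maintain an index $k$, the number $W=\varepsilon^k\rho^i\in[\varepsilon,1]$, and a vector $a$ with $a_k=\|a\|_\infty=1$. The vectors $a,z_0,\dots,z_i$ are supported in the first $k$ coordinates, and $|a^\top z_l|\le W$ for $l\le i$. Start with $k=1$ and $a=e_1$. For $i<N$ there are two cases.

- If $\rho W\le1$, take $z_{i+1}=\rho We_k$ and $\ell_{i+1}(\xi)=\varepsilon a^\top\xi/W$. Keep $k$ and $a$.
- If $\rho W>1$, then $k<(i+1)n/N\le n$. Take $z_{i+1}=e_k+\rho\varepsilon e_{k+1}$ and $\ell_{i+1}(\xi)=\xi_{k+1}$. Replace $a$ by $e_{k+1}-\rho\varepsilon a$, which is orthogonal to $z_{i+1}$, and increase $k$ by one.

Both cases preserve the stated properties and give (8).

Now take $A=I$ and $y=x$, padded with zeros. The state is zero up to time $0$, which we call phase $0$. In phase $i=1,\dots,N$, it moves along the segment from $0$ to $z_i$ and back, in steps of length at most $\varepsilon/2$. This trajectory is $(2,\varepsilon/2)$-admissible.

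One of the $N+1$ phases, say phase $i$, contains no request. Stop when the state is $z_i$ in that phase, and let $\mathcal J$ be the set of request times so far. Apply Lemma 1 to $\ell_i/(2\sqrt n)$, or to the constant $1$ if $i=0$. The new trajectory is $(4,\varepsilon)$-admissible and gives the same outputs and the same answers. The estimator therefore acts identically on both, while their final states differ by $\gtrsim\rho\varepsilon$. $\Box$

**Remark 3.** For $p=n$, the $n+1$ states that suffice for a rank condition give error of order $\varepsilon^{1/(n+1)}$, even when optimally timed. As $\varepsilon\to0$, keeping the error at $O(\varepsilon)$ for all time requires, and is achieved with, $\Theta(\log(1/\varepsilon))$ states.

## IV. Eddy Current De-tumbling Example

The worst cases above are affine systems. Their mechanism, a change of coordinates that fixes a hyperplane, also occurs exactly in the nonlinear model simulated in [1]. With the chaser at rest, that model has the form

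$$J\dot\omega+\omega\times J\omega=\mu\times B,\qquad\mu=M(\omega\times B),\qquad y=F\mu. \tag{9}$$

The inertia $J\succ0$, magnetic tensor $M\succ0$, field $B$ and geometry matrix $F$ are constant. Since [1] treats both torque maps as unknown, we allow all four to be unknown, with $F$ arbitrary.

Let $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_1>J_2>J_3$. Let $\nu$ be a unit normal to the plane

$$\Pi=\Big\{\omega:\ \sqrt{J_1(J_1-J_2)}\,\omega_1=\sqrt{J_3(J_2-J_3)}\,\omega_3\Big\},$$

which is a separatrix plane of the torque-free motion.

**Proposition 1.** There are a second model of the form (9) and a vector $a$ with $\|a\|>1$ such that, for every solution $\omega$ of the first model, $\omega+a\,\nu^\top\omega$ solves the second and produces the same output. The same holds for the forward-Euler discretizations.

*Proof.* Define

$$\tilde J=(J_1+J_3)I-J,\quad D=\tilde JJ^{-1},\quad\Delta=\sqrt{\det D},\quad S=-\Delta D^{-1/2}.$$

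All these matrices are diagonal, and

$$\tilde JS=-\Delta D^{1/2}J,\qquad(Su)\times(Su')=\Delta D^{1/2}(u\times u').$$

Put $\tilde\omega=S\omega$, $\tilde B=SB$, $\tilde M=D^{-1/2}MD^{-1/2}$ and $\tilde F=-FS^{-1}$. Then $\tilde\mu=\tilde M(\tilde\omega\times\tilde B)=-S\mu$, so the output is unchanged. Each of the three terms in the new differential equation is $-\Delta D^{1/2}$ times the corresponding term in (9). Hence $\tilde\omega$ is a solution.

Direct calculation gives

$$\|S\omega\|^2-\|\omega\|^2=\frac{J_1+J_3}{J_1J_2J_3}\big[J_1(J_1-J_2)\omega_1^2-J_3(J_2-J_3)\omega_3^2\big].$$

Thus $S$ is an isometry on $\Pi$, and some rotation $Q$ makes $QS$ the identity on $\Pi$. Consequently $QS=I+a\nu^\top$. Since $1+\nu^\top a=\det S<0$, we have $\|a\|>1$.

Rotate $\tilde J,\tilde M,\tilde B$ by $Q$ and replace $\tilde F$ by $\tilde FQ^\top$ to obtain the required model. Linear changes of coordinates commute with the forward-Euler method. $\Box$

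The second inertia satisfies the triangle inequalities of a rigid body when $J_2\le2J_3$. For the moments $(4513.2,\,4138.1,\,3282.5)$ used in [1], its principal moments are $(4513.2,\,3657.6,\,3282.5)$.

Suppose the ground-truth sensor has accuracy $\varepsilon$ and the history stays within $\varepsilon/\|a\|$ of $\Pi$. Then both models explain the same data. On one of them, every estimator errs at time $t$ by at least $\tfrac12\operatorname{dist}(\omega(t),\Pi)$, even with exact torques and knowledge of the structure (9). The example changes $B$ and $F$, so it does not apply to an estimator that knows them.

## V. Conclusion

For uniformly observable affine systems with bounded states and disturbances, formula (6) gives the best accuracy obtainable from one historical trajectory, up to constants. An $\ell_1$-regularized Dd-MHE attains it, and its cost indicates when new ground truth is needed. The exact rate for the smaller class of rigid targets with known chaser geometry is not determined here.

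## Appendix A: Extrapolation with the Output Rank as Exponent

We prove Lemma 3. Multiples of a characteristic polynomial with controlled coefficients are a known tool in prediction [13], [14]. Here they are combined with a bound on eigenvalue clusters.

### A. Clusters of eigenvalues

There is $\delta\in(0,1)$, depending only on the dimensions and $\kappa$, such that no disc of radius $\delta$ centered on $|z|=e^g$ contains more than $p$ eigenvalues of $A$, counted with multiplicity.

Indeed, the triples $(g,A,C)$ satisfying (2) form a compact set. If the claim failed, a limit triple would have an eigenvalue of modulus $e^g$ and algebraic multiplicity at least $p+1$. This eigenvalue is semisimple because $e^{-g}A$ is power-bounded. Its eigenspace would then meet $\ker C$ nontrivially, contradicting observability.

Join two roots of $\chi$ when their distance is below $\delta/(2n)$, and factor $\chi=\prod\chi_k$ according to the connected groups. Each group has diameter below $\delta/2$, and different groups are at least $\delta/(2n)$ apart.

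Partial fractions give $1=\sum\pi_k$, where $\deg\pi_k\le n$ and $\chi/\chi_k$ divides $\pi_k$. For each list of group sizes, the coefficients depend continuously on the roots, which are bounded and separated between groups. Compactness gives $\|\pi_k\|_1\lesssim1$.

### B. Interpolation within a cluster

Put $\Lambda=(U/H)^{p-1}E(U)/H$. Since $E(U)\ge He^{g(U-H)}$ and $gH\le4n$, we have $\Lambda\gtrsim e^{gU}\ge1$. It suffices to find polynomials $f_k$ with

$$f_k\equiv z^U\pmod{\chi_k},\qquad\deg f_k\le H-n,\qquad\|f_k\|_1\lesssim\Lambda.$$

Then $f=\sum\pi_kf_k$ has degree at most $H$ and is congruent to $z^U$ modulo $\chi$. Thus $s(U)=(f(Z)s)(0)$, which proves the lemma.

Suppose first that all roots of $\chi_k$ have modulus at most $e^g-\delta/2$. Take the remainder of $z^U$ modulo $\chi_k$, given by Hermite's formula:

$$f_k(z)=\frac1{2\pi i}\oint_{|\zeta|=e^g}\frac{\zeta^U}{\chi_k(\zeta)}\,\frac{\chi_k(\zeta)-\chi_k(z)}{\zeta-z}\,d\zeta.$$

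Its degree is at most $n\le H-n$. On the contour, $|\chi_k|\ge(\delta/2)^{n+1}$, so $\|f_k\|_1\lesssim e^{gU}\lesssim\Lambda$.

Otherwise, the group lies in one of the discs above. It consists of at most $p$ eigenvalues and possibly the extra root $1$. Pad the eigenvalues with zeros to a list $\lambda_1,\dots,\lambda_p$. Let $h=\lfloor(H-n)/(p+1)\rfloor\asymp H$, and write $U=uh+r$ with $0\le r<h$. Then $u\ge p+1$.

The Newton interpolant of $\zeta^u$ at the nodes $\zeta_0=1$ and $\zeta_i=\lambda_i^h$, counted with multiplicity, is

$$Q(\zeta)=\sum_{i=0}^pc_i\prod_{l<i}(\zeta-\zeta_l).$$

Here $c_i$ is the sum of all monomials of degree $u-i$ in $\zeta_0,\dots,\zeta_i$. Thus $c_0=1$. For $i\ge1$, there are at most $u^{i-1}$ monomials of each degree $l<u$ in $\zeta_1,\dots,\zeta_i$, so

$$|c_i|\le u^{p-1}\sum_{l<u}e^{ghl}\le u^{p-1}E(U)/h\lesssim\Lambda.$$

All nodes have modulus at most $e^{4n}$. Hence $f_k(z)=z^rQ(z^h)$ satisfies $\|f_k\|_1\lesssim\Lambda$ and $\deg f_k<(p+1)h\le H-n$. Finally, $\chi_k$ divides $\prod_{i=0}^p(z^h-\zeta_i)$, which divides $z^U-f_k$. $\Box$

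## Appendix B: Worst-Case Trajectories

We prove Lemma 4. Constants here depend only on $n$. Write $\Psi=(\sigma+\eta m)G$.

### A. Choice of parameters

Lowering $g$ shrinks the admissible class, and $\Psi$ is continuous in $g$. If $\Psi>1$, lower $g$ until $\Psi=1$ or $g=0$. This leaves $\min\{1,\Psi\}$ unchanged. If now $gt\le1$, set $g=0$, which changes $\Psi$ by a factor of at most two.

Three cases remain. In each, choose $L,b,\tau$ as follows.

| Case | $L$ | $b$ | $\tau$ |
|---|---|---|---|
| (a) $g=0$, $t<T$ | $T$ | $\sigma$ | $T$ |
| (b) $g=0$, $t\ge T$ | $T$ | $\min\{1,\sigma+\eta T\}$ | $T(\min\{1,\Psi\}/b)^{1/p}$ |
| (c) $gt>1$, $\Psi\le1$ | $\min\{T,4n/g\}$ | $\sigma+\eta m$ | $4nt$ |

In case (b), $T\le\tau\le t$. In case (c), $m\le L\le4nm$. In all cases,

$$4n\le L\le\min\{T,\tau\},\quad gL\le4n,\quad0\le b-\sigma\le\eta L,\quad b(\tau/L)^{p-1}\lesssim1. \tag{10}$$

### B. Construction

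For $k=1,\dots,p$, define

$$\psi_k(s)=L^{-k}\int_0^se^{(g-1/\tau)u}\big[\tau(1-e^{-u/\tau})\big]^{k-1}du,\qquad\xi_k=(\tau/L)^{p-k}\psi_k.$$

For $u\le0$,

$$|\psi_k'(u)|\le L^{-1}(|u|/L)^{k-1}e^{(k/\tau-g)|u|}.$$

Either $T=L\le\tau$, or we are in case (c) with $g=4n/L$ and $k/\tau\le g/4$. Both alternatives give

$$|\psi_k|\lesssim1,\qquad|\psi_k'|\lesssim1/L\qquad\text{on }[-T,0]. \tag{11}$$

Put $\lambda_i=e^{g-i/\tau}$ and $P_{ki}=(-1)^{i-1}\binom{k-1}{i-1}$. The binomial theorem gives $\xi_k'(u)=\tau^{p-1}L^{-p}\sum_iP_{ki}\lambda_i^u$. Therefore $\xi(u+1)-A_1\xi(u)$ is constant, where $A_1=P\operatorname{diag}(\lambda_i)P^{-1}$. This matrix is lower triangular, and $\|A_1^k\|\lesssim e^{gk}$.

Let the first $p$ state coordinates be

$$b\,\xi(j)+(\sigma+\varphi(j))e_p.$$

For $j\le0$, take $\varphi(j)=(\sigma-b)\psi_p(j)$. For $j>0$, take $\varphi(j)=\min\{1,\eta j\}$ in case (a), and $\varphi(j)=0$ otherwise. After absorbing constants in the offset, the disturbance is $(\varphi(j+1)-\lambda_p\varphi(j))e_p$. It is $O(\eta)$ by (10), (11) and $|1-\lambda_p|\lesssim1/L$, using $t<L$ in case (a).

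If $p<n$, let the remaining coordinates be pulses: $x_{p+i}(j)=\sigma$ at $j=-T+i-1$, and zero at other times. They obey a nilpotent shift whose eigenvector is $e_n$. Take $y=(x_1+x_n,x_2,\dots,x_p)$ if $p<n$, and $y=x$ if $p=n$, padded with zeros.

The output matrix has rank $p$ and annihilates no eigenvector of the block-diagonal state matrix. The pair is therefore observable for all $(\lambda_i)\in[e^{-1},e]^p$. Compactness gives $\sigma_{\min}(\Gamma)\gtrsim1$.

### C. Size of the state

On the history, (10) and (11) give $\|x\|\lesssim1$ and $x_p=\sigma(1+\psi_p)=O(\sigma)$. For $0\le j\le t$, we have $0\le\xi_k(j)\le\xi_1(t)$.

- In case (a), $\xi_1(t)\le1$ and $x_p(t)\ge\sigma+\min\{1,\eta t\}\ge\min\{1,\Psi\}$.
- In case (b), $\xi_k(t)=(\tau/T)^p(1-e^{-t/\tau})^k/k$. Since $t\ge\tau$, we get $b\xi_k(t)\asymp\min\{1,\Psi\}$.
- In case (c), both $e^{-u/\tau}$ and $1-e^{-u/\tau}$ are of order one on $[t/2,t]$. This interval contributes at least half of $E(t)$. Hence $\xi_k(t)\asymp t^{p-1}L^{-p}E(t)\asymp G$, and $b\xi_k(t)\asymp\Psi\le1$.

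Thus the state is bounded on $[-T,t]$, and $x_p(t)\gtrsim\min\{1,\Psi\}$.

### D. Width of the history

Suppose $|a_0+a^\top x(j)|\le W$ on $[-T,-n]$. On the history, the part without the pulses has the form

$$\tilde a_0+\sum_{k\le p}a_k\gamma_k\psi_k(j),\qquad\gamma_k\ge\sigma. \tag{12}$$

The pulses vanish at the $p+1$ times $j_i=-n-i\lfloor(L-2n)/p\rfloor$, $0\le i\le p$. These times lie in $[-L+n,-n]$ and are at least $L/(4n)$ apart.

A nontrivial combination of $1,\psi_1,\dots,\psi_p$ has at most $p$ zeros. Indeed, unless it is constant, its derivative is a positive function times a nonzero polynomial of degree below $p$ in a strictly increasing function, so Rolle's theorem applies.

The functions $v\mapsto\psi_k(Lv)$ on $[-1,0]$ depend continuously on $(gL,L/\tau)\in[0,4n]\times[0,1]$, and the same zero count holds in the limit $L/\tau=0$. By compactness of the parameters and of the separated nodes, the interpolation matrix at $j_0,\dots,j_p$ has a uniformly bounded inverse.

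It follows that $|\tilde a_0|\lesssim W$ and $|a_k|\gamma_k\lesssim W$ for $k\le p$. By (11), expression (12) is then $O(W)$ on the whole history. Evaluating at the pulse times gives $|a_k|\sigma\lesssim W$ for $k>p$. Hence $\sigma\|a\|\lesssim W$, so the width is $\gtrsim\sigma$. $\Box$
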